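# Economic lot-sizing with remanufacturing: polynomial-size formulations with integrality gap 1+ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

Economic lot-sizing with remanufacturing is NP-hard, both with separate and with joint set-ups. Its shortest path formulation does well in experiments, but its LP bound can be arbitrarily weak. We show that for every fixed ε > 0, both variants have a MIP formulation of polynomial size whose LP bound is within a factor 1+ε of the optimum. The formulation is built in polynomial time from the demands and returns alone. Its guarantee holds simultaneously for all nonnegative, time-varying set-up costs and unit production and holding costs. The result extends to all capacitated single-commodity fixed-charge networks with a bounded number of nodes and arcs per period, where arcs join the same or consecutive periods. We also prove, without complexity assumptions, that some remanufacturing instances of length polynomial in 1/ε require $2^{\Omega(1/\sqrt\varepsilon)}$ inequalities for such a guarantee.

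**Keywords:** Lot-sizing, remanufacturing, extended formulations, integrality gap, hashing

## 1 Introduction

A firm that takes back used products can meet demand in two ways: it can manufacture new items or remanufacture returned ones. In economic lot-sizing with remanufacturing, demands and returns are known for $T$ periods, and the aim is to minimize set-up, production and holding costs. Teunter et al. (2006) distinguish a variant with separate set-ups for the two processes (ELSRs) from one with a joint set-up (ELSRj).

Retel Helmrich et al. (2010) proved that both variants are NP-hard and then looked for compact MIP formulations with strong LP relaxations. Their best formulation links two shortest path networks of the type introduced by Eppen and Martin (1987). Its average LP gaps stay below 10% in their experiments, but it has no worst-case guarantee. Take ELSRs with one period, demand $q$ and returns $q-1$, where the only cost is a manufacturing set-up cost of 1. The optimum is 1 and the shortest path bound is $1/q$.

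We ask how strong a formulation of polynomial size can be, and find that it can be arbitrarily close to exact. For every ε > 0 we construct a formulation of size $T^{O(1/\varepsilon)}(\log U)^{O(1)}$, where $U$ bounds the integer data, with integrality gap at most 1+ε for all nonnegative costs (Theorem 1). The theorem covers every single-commodity network of fixed width, as defined in Section 2.2. This includes production capacities and one-way substitution, the two model extensions proposed by Retel Helmrich et al. It also includes backlogging, disposal and any fixed number of stocking points. The dependence on 1/ε cannot be made polynomial (Theorem 3).

The constraints of our formulation do not depend on the costs. Without this requirement, one could run an approximation algorithm and add its lower bound as a single cut, which would say nothing about any other objective. A cost-independent formulation approximates all valid inequalities with nonnegative coefficients at once. It therefore keeps its strength as part of a larger model (Corollary 2).

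We know of no published polynomial-size formulation of ELSRs or ELSRj with any constant gap for general costs. Further formulations and valid inequalities were studied by Cunha and Melo (2016) and Syed Ali et al. (2018). Arulselvan et al. (2022) ruled out a fully polynomial approximation scheme unless P = NP. Approximate formulations for lot-sizing were studied by Van Vyve and Wolsey (2006), and Bienstock (2008) obtained gap 1+ε in polynomial size for maximum knapsack. ELSRs contains minimum knapsack, obtained by placing all returns in period 1 and making serviceable stock prohibitively expensive. For this special case, Bazzi et al. (2018) obtained gap 2+ε in quasi-polynomial size, and Bienstock and McClosky (2012) obtained gap 1+ε with constraints that depend on the costs. Bienstock and Muñoz (2018) combine binary expansions with tree decompositions, as we do, but their guarantee allows small violations of the constraints. The example above shows that a small violation can remove the entire cost.

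Our proof has two parts. First, for every cost vector, the inventory states can be grouped into polynomially many intervals so that the resulting state-space relaxation (Christofides et al., 1981) is almost exact. Here we pay a little to merge components of a solution until the remaining ones have short descriptions, a principle used for Steiner forests by Bateni et al. (2011). Second, a single small LP is almost as strong as all these relaxations together. It holds locally consistent distributions, in the manner of Sherali and Adams (1990), over hash values of the states. Estimating the mass of dyadic intervals from hash values is familiar from data streams (Carter and Wegman, 1979; Cormode and Muthukrishnan, 2005). We need a special hash family, because its collision bound has to follow from the LP constraints themselves.

Section 2 defines the problems and states the main theorem. Section 3 proves the lower bound. The formulation is given in Section 4 and analyzed in Section 5, and Section 6 concludes.

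## 2 The original formulation

### 2.1 Separate and joint set-ups

Period $t$ has demand $d_t$ and returns $r_t$, both nonnegative integers. Let $D_{t,T}=d_t+\dots+d_T$. The variables are the manufactured and remanufactured quantities $x^m_t,x^r_t$, the stocks $I^s_t,I^r_t$ of serviceables and returns, and the set-ups $y^m_t,y^r_t$. ELSRs is the problem

$$\min\sum_{t=1}^T\left(K^m_ty^m_t+K^r_ty^r_t+p^m_tx^m_t+p^r_tx^r_t+h^s_tI^s_t+h^r_tI^r_t\right)$$

subject to $I^s_0=I^r_0=0$, $x,I\ge0$, $y$ binary and, for all $t$,

$$I^s_t=I^s_{t-1}+x^m_t+x^r_t-d_t,\qquad I^r_t=I^r_{t-1}-x^r_t+r_t,$$

$$x^m_t\le D_{t,T}\,y^m_t,\qquad x^r_t\le D_{t,T}\,y^r_t.$$

ELSRj has one set-up variable $y_t$ per period, with cost $K_t$ and constraint $x^m_t+x^r_t\le D_{t,T}\,y_t$.

### 2.2 Networks of fixed width

A *network of width $w$* with $n\ge2$ *stages* consists of the following.

- There are disjoint *layers* $V_0,\dots,V_n$ of at most $w$ nodes each, with $V_0=V_n=\emptyset$. Node $v$ has an integer supply $b_v$, which is negative for a demand.
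- Stage $t$ has at most $w$ arcs, in any direction, with both ends in $V_{t-1}\cup V_t$. Arc $a$ has an integer capacity $u_a\ge0$.
- Each stage has at most $w$ set-up variables. An arc may be *tied* to one set-up variable of its stage, and several arcs may be tied to the same one.

A *plan* is a pair $(x,y)$ with $y$ binary and

$$x(\delta^+(v))-x(\delta^-(v))=b_v\ \ \text{for all }v,\qquad 0\le x\le u,\qquad x_a\le u_ay_j\ \text{ if $a$ is tied to $y_j$}.\tag{1}$$

Here $\delta^+$ and $\delta^-$ denote leaving and entering arcs. The cost of a plan is $p\cdot x+K\cdot y$. We assume that a plan exists and put $U=2+\sum_v|b_v|+\sum_au_a$.

Both remanufacturing problems have width 6 and $T+2$ stages. Layer $t\le T$ has a raw material node, a returns node, a serviceables node and a junction. Arcs from the first two to the junction carry $x^m_t$ and $x^r_t$, and a third arc carries their sum to the serviceables node. In ELSRs the first two arcs have capacity $D_{t,T}$ and are tied to the set-ups; in ELSRj the third one is. Three more arcs pass the stocks on to the next layer, or to a final sink after period $T$. The first raw material node has supply $TD_{1,T}$, and all remaining capacities equal the total supply.

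A *formulation* is a linear system in $(x,y)$ and auxiliary continuous variables whose solutions with binary $y$ project onto the set of plans. It has *gap* at most $\gamma$ if $\mathrm{OPT}\le\gamma\cdot\mathrm{LP}$ for **all** $p,K\ge0$. Here OPT is the least cost of a plan and LP is the least cost over the linear system.

**Theorem 1** *Fix $w$. Given a feasible network of width $w$ with $n$ stages and $\varepsilon\in(0,1]$, a formulation with gap at most $1+\varepsilon$ can be constructed deterministically in time $n^{O(1/\varepsilon)}(\log U)^{O(1)}$. In particular, ELSRs and ELSRj with $T\ge2$ periods have such formulations of size $T^{O(1/\varepsilon)}(\log U)^{O(1)}$.*

Throughout, constants in $O(\cdot)$ may depend on $w$. The proof occupies Sections 4 and 5.

**Corollary 2** *If $(x,y)$ belongs to a solution of the LP relaxation of this formulation, then $(1+\varepsilon)(x,y)$ is componentwise at least some convex combination of plans.*

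**Proof** Otherwise, a hyperplane strictly separates $(1+\varepsilon)(x,y)$ from the convex hull of the plans plus the nonnegative orthant. Its normal is a nonnegative cost vector for which the gap exceeds $1+\varepsilon$. □

## 3 Complexity results

We use the following strengthening of a theorem of Rothvoss (2017), due to Braun and Pokutta (2015, Theorems 2.8 and 3.1). Let $m$ be even, and consider the odd vertex sets $S$ and the perfect matchings $F$ of the complete graph on $m$ vertices. Then the matrix with entries $|\delta(S)\cap F|-\frac12$ has nonnegative rank $2^{\Omega(m)}$.

Our instances adapt the PARTITION instances of Retel Helmrich et al. (2010), with a digit encoding of the kind used by Pokutta and Van Vyve (2013).

**Theorem 3** *For every sufficiently small $\varepsilon>0$, there are demands and returns for $O(1/\varepsilon)$ periods, each with $O(1/\varepsilon)$ digits, such that every formulation of ELSRs with gap at most $1+\varepsilon$ has $2^{\Omega(1/\sqrt\varepsilon)}$ inequalities. The same holds for ELSRj.*

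**Proof** Take the largest even $m$ such that $T=\binom m2$ satisfies $2T+1\le1/\varepsilon$. Identify the periods with the edges of the complete graph on $\{0,\dots,m-1\}$. Edge $\{i,j\}$ has demand $m^i+m^j$, and the only returns are $r_1=\sum_{i=0}^{m-1}m^i$. Adding demands produces no carries in base $m$. Hence a set of periods has total demand $r_1$ exactly when it is a perfect matching.

For an odd set $S$, let $K^r_t=2$ for $t\in\delta(S)$ and let all other set-up costs be 1. Let $h^r_T$ and all $h^s_t$ equal $T+1$, and let the remaining costs be zero. Some optimal plan is integral. If it costs less than $T+1$, then it holds no serviceables, uses all returns, and has exactly one set-up, of cost 1, in each period. Its remanufacturing periods then form a perfect matching that avoids $\delta(S)$, which is impossible. So $\mathrm{OPT}\ge T+1$, and the gap gives $\mathrm{LP}\ge T+\frac12$.

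Suppose that the formulation has $k$ inequalities. By LP duality, the cost minus $T+\frac12$ is a nonnegative combination of their slacks and the constant 1. Evaluate this identity at the plan that remanufactures the demands in a perfect matching $F$ and manufactures the others, each in its own period. This plan costs $T+|\delta(S)\cap F|$. We obtain a nonnegative factorization of the matrix above with $k+1$ terms, so $k=2^{\Omega(m)}$.

For ELSRj we split each period in two, as in Theorem 3 of Retel Helmrich et al. The first half has set-up cost $K^r_t$, unit manufacturing cost $T+1$ and no holding costs. The second half has set-up cost 1, unit remanufacturing cost $T+1$, and the original demand and holding costs. The same argument applies. □

## 4 Reformulations

### 4.1 The block reformulation

Add empty stages so that $n$ is a power of two. Repeatedly halving the set of stages gives a binary tree of $2n-1$ *blocks*. The block $J=\{i+1,\dots,j\}$ has nodes $V(J)=V_i\cup\dots\cup V_j$, boundary $\partial J=V_i\cup V_j$ and interior $J^\circ=V(J)\setminus\partial J$. Let $A(J)$ be the set of arcs of its stages. For a node set $X$, let $\mathrm{out}_J(x,X)$ be the flow leaving $X$ minus the flow entering $X$, counted on $A(J)$ only.

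For each $Z\subseteq\partial J$ we introduce an integer variable $f_J(Z)$, which stands for $\mathrm{out}_J(x,Z)$. For any node set $X$, we write $f_J(X)$ for $f_J(X\cap\partial J)$. Every block has a *bag* of variables with local constraints.

- If $J$ is one stage, its bag holds $f_J$ and the flow and set-up variables of that stage. The constraints are $f_J(Z)=\mathrm{out}_J(x,Z)$, $y\le1$, and the bounds and set-up constraints in (1).
- If $J$ has halves $J_1,J_2$ that meet in the layer $S_J$, its bag holds $f_J$, $f_{J_1}$ and $f_{J_2}$. Each of these must be an additive set function, and

$$f_J(Z)+b(Z\cap S_J)=f_{J_1}(Z)+f_{J_2}(Z)\qquad\text{for all }Z\subseteq\partial J\cup S_J.\tag{2}$$

A bag has at most $k=O(1)$ variables. The only shared variables are the $f_J(Z)$, which lie in the bags of $J$ and its parent. Every integral plan gives a solution of all local constraints.

Let $\ell=\lceil\log_2(2U+1)\rceil$, and encode each $x_a$, $y_j$ and $f_J(Z)+U$ with $\ell$ bits. Number all these bits $1,\dots,N$, where $N=O(n\ell)$. Let $P_J$ be the set of assignments to the bits of bag $J$ that satisfy its local constraints.

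The set $P_J$ is the set of source–sink paths in a layered graph of size $O(\ell)$, in which each arc assigns a value to one bit. To see this, read the set-up variables first. What remains is a bounded number of linear constraints with bounded coefficients. These are checked from the least significant digits upwards, remembering only the carries.

Now let $\mathcal P$ be a partition of $\{0,\dots,2^\ell-1\}$ into intervals. A *$\mathcal P$-solution* chooses an element of every $P_J$, such that the two encoded copies of each shared variable lie in the same interval of $\mathcal P$. Its cost is $p\cdot x+K\cdot y$, read from the bags of the single stages. This is a relaxation, since flow may appear or vanish between the two copies.

### 4.2 The hashed shortest path reformulation

The formulation has one integer parameter $L\ge8\lceil\log_2(N+1)\rceil$, which is fixed in Section 5.1.

**The hash functions.** A *seed* is a sequence $\alpha=(\alpha^1,\dots,\alpha^L)$ of vectors in $\mathbb F_2^8$. For $\omega\in\mathbb F_2^N$, define arrays $\tau^0,\dots,\tau^L$ indexed by the addresses $i\ge0$. Put $\tau^0(i)=\omega_i$ for $1\le i\le N$ and $\tau^0(i)=0$ otherwise. For $s\ge1$, put

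$$\tau^s(2i)=\tau^{s-1}(i),\qquad \tau^s(2i+1)=\sum_{r=0}^7\alpha^s_r\,\tau^{s-1}(8i+r).\tag{3}$$

The hash value is $H_\alpha(\omega)=(\tau^0(1),\dots,\tau^L(1))$. The idea is that a nonzero entry always survives at an address one digit longer, and with probability ½ also at an address two digits shorter. It therefore tends to reach address 1.

A starting address $j\in\{1,\dots,N\}$ and a pattern $\pi\in\{0,1\}^L$ define a *route* $i_0,\dots,i_L$ by

$$i_0=j,\qquad i_s=\begin{cases}2\lfloor i_{s-1}/8\rfloor+1&\text{if }\pi_s=1,\\ 2i_{s-1}&\text{if }\pi_s=0.\end{cases}$$

*Window $s$* of the route is the vector $\big(\tau^{s-1}(8\lfloor i_{s-1}/8\rfloor+r)\big)_{r=0}^7$. It depends on $\alpha$ and $\pi$ only through their first $s-1$ entries. Let $G_{\alpha,j,\pi}(\omega)$ list the $L$ windows. Both $H_\alpha$ and $G_{\alpha,j,\pi}$ are linear over $\mathbb F_2$ and have at most $8L$ components.

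**The variables.** A *shape* $\sigma$ of a bag selects a number of leading digits, possibly zero, of each variable in the bag. For an assignment $\xi$, let $\xi[\sigma]\in\mathbb F_2^N$ keep the selected bits and be zero elsewhere. The *tests* of the bag are the maps

$$\xi\mapsto H_\alpha(\xi[\sigma])\qquad\text{and}\qquad\xi\mapsto G_{\alpha,j,\pi}(\xi[\sigma]),$$

for all $\sigma,\alpha,j,\pi$. A *view* of the bag is the space $W$ of linear forms spanned by the components of two tests. Thus $\dim W\le16L$.

For each view $W$ of bag $J$, fix a basis. For each value $v$ of this basis, build a network whose paths are the elements of $P_J$ with that value. It is obtained by storing the partial sums of the basis forms in the nodes of the graph of $P_J$. We introduce nonnegative flow variables on these networks and require flow conservation, with one unit of flow in total over all $v$.

A path decomposition turns such a flow into a probability distribution $\mu_{J,W}$ on $P_J$. The probability that the basis has value $v$ and a given bit has a given value is a sum of flow variables. The following constraints are therefore linear.

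**The constraints.**

- (C1) For any views $W$ of $J$ and $W'$ of $J'$, the forms in $W\cap W'$ have the same joint distribution under $\mu_{J,W}$ and $\mu_{J',W'}$.
- (C2) If $J=J'$, the same holds for the forms in $W\cap W'$ together with any one bit of the bag.
- (C3) Each $x_a$ and $y_j$ equals its expected value in the bag of its stage, and (1) holds. By (C2), this expected value is the same in all views.

We call this system HSP. Every integral plan extends to a solution, by taking point masses. Every plan is a convex combination of integral plans with the same $y$, so it extends as well. Since (1) is included, HSP is a formulation. A bag has at most $(\ell+1)^k$ shapes, and the arrays (3) vanish beyond address $2^LN$. Hence HSP can be written down in time $2^{O(L)}N^{O(1)}$.

## 5 Quality of the LP relaxation

The analysis rests on two propositions, both for $\varepsilon\in(0,1]$.

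**Proposition 4** *Given $M$, one can choose $L=O(\log(NM/\varepsilon))$ with the following property. For every partition $\mathcal P$ into at most $M$ intervals and all $p,K\ge0$, the LP value of HSP is at least $1-\varepsilon$ times the least cost of a $\mathcal P$-solution.*

**Proposition 5** *There is an explicit bound $M=n^{O(1/\varepsilon)}\ell$, independent of the costs, with the following property. For all $p,K\ge0$ and $\beta_0>0$, there is a partition $\mathcal P$ into at most $M$ intervals such that, if some $\mathcal P$-solution costs at most $\beta_0$, then some plan costs at most $(1+\varepsilon)\beta_0$.*

**Proof of Theorem 1** Take $M$ from Proposition 5 and $L$ from Proposition 4. Then HSP has the stated size and construction time. Consider any nonnegative costs with $\mathrm{OPT}>0$; the case $\mathrm{OPT}=0$ is trivial. Let $\beta_0=\mathrm{OPT}/(1+2\varepsilon)$. Since no plan costs at most $(1+\varepsilon)\beta_0$, Proposition 5 gives a partition $\mathcal P$ for which every $\mathcal P$-solution costs more than $\beta_0$. Proposition 4 then gives

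$$\mathrm{LP}\ge\frac{1-\varepsilon}{1+2\varepsilon}\,\mathrm{OPT}.$$

Using $\varepsilon/4$ in place of $\varepsilon$ yields gap at most $1+\varepsilon$. □

Note that $\mathcal P$ appears only in the analysis and is never computed.

### 5.1 Results for the hashed shortest path reformulation

Fix a solution of HSP, its distributions $\mu_{J,W}$, and a bag $J$. An *event* is a set of assignments to the bits of the bag, feasible or not. A view *determines* an event if membership depends only on the forms in the view.

An event determined by both $W$ and $W'$ is invariant under translation by $W^\perp+W'^\perp=(W\cap W')^\perp$, so it is determined by $W\cap W'$. By (C1), it has the same probability in both views, which we denote by $\Pr$. The function $\Pr$ need not come from a single distribution. We use the rules of probability only for events that are determined by a common view.

A *box* of shape $\sigma$ is a nonempty event $B=\{\xi:\xi[\sigma]=\zeta\}$. It is contained in

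$$E_\alpha(B)=\{\xi:H_\alpha(\xi[\sigma])=H_\alpha(\zeta)\}.$$

We write $\mathbb E_\alpha$ for the average over all seeds and put $\gamma=N\exp(-L/32)$.

**Lemma 6** *Let $B$ be a box of shape $\sigma$. For each seed $\alpha$, let $\mu^\alpha$ be the distribution of any view of $J$ that contains the test $H_\alpha(\xi[\sigma])$. Then $\mathbb E_\alpha\,\mu^\alpha(E_\alpha(B)\setminus B)\le\gamma$.*

**Proof** Put $\omega=\xi[\sigma]+\zeta$ and $E_\alpha=E_\alpha(B)$. Then $B=\{\omega=0\}$ and $E_\alpha=\{H_\alpha(\omega)=0\}$. Fix a bit $j$ selected by $\sigma$. The first window of a route from $j$ contains $\omega_j$, so some view determines $E_\alpha\cap\{\omega_j=1\}$. By (C2), $\mu^\alpha$ gives this event the same probability. By the union bound for $\mu^\alpha$, it suffices to prove

$$\mathbb E_\alpha\Pr(E_\alpha\cap\{\omega_j=1\})\le\exp(-L/32).\tag{4}$$

Let $F_\alpha(\pi_1,\dots,\pi_s)$ be the event that $\omega_j=1$ and that, for each $r\le s$, the inner product of $\alpha^r$ with window $r$ of $\omega$ equals $\pi_r$. By induction and (3), we have $\tau^r(i_r)=1$ for all $r\le s$ on this event. In particular, if $s<L$, then window $s+1$ is nonzero.

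Fix $\alpha^1,\dots,\alpha^s$ and $\pi_1,\dots,\pi_s$. A view that contains the first $s+1$ windows determines $F_\alpha(\pi_1,\dots,\pi_s)$. The same view determines $F_\alpha(\pi_1,\dots,\pi_{s+1})$ for every choice of $\alpha^{s+1}$ and $\pi_{s+1}$. A nonzero window has inner product $\pi_{s+1}$ with exactly half of the vectors $\alpha^{s+1}$. So each step halves the average probability, and

$$\mathbb E_\alpha\Pr(F_\alpha(\pi))\le2^{-L}\qquad\text{for all }\pi\in\{0,1\}^L.$$

Next fix $\alpha$. The view formed by the hash test and a route with prefix $\pi_1,\dots,\pi_s$ determines $E_\alpha\cap F_\alpha(\pi_1,\dots,\pi_s)$ and the two parts into which $\pi_{s+1}$ divides it. Dividing repeatedly gives

$$\Pr(E_\alpha\cap\{\omega_j=1\})=\sum_\pi\Pr(E_\alpha\cap F_\alpha(\pi)).$$

If the route of $\pi$ visits address 1, then $H_\alpha(\omega)\ne0$ on $F_\alpha(\pi)$ and the term is zero. Every other term is at most $\Pr(F_\alpha(\pi))$. Hence the left side of (4) is at most the fraction of patterns whose route avoids address 1.

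Along such a route, each 1 in $\pi$ shortens the address by two binary digits and each 0 lengthens it by one. The first address has at most $L/8$ digits, so $\pi$ has at most $3L/8$ ones. By Hoeffding's inequality, the fraction of such patterns is at most $\exp(-L/32)$. □

**Proof of Proposition 4** Halve the range $\{0,\dots,2^\ell-1\}$ repeatedly, stopping at parts that lie within an interval of $\mathcal P$. This gives at most $M\ell$ *pieces*. An *atom* of a bag is a box that prescribes a piece for each of its variables. A bag has at most $R=(M\ell)^k$ atoms. Put $\rho=3R\gamma$ and take the least admissible $L$ with

$$(4nR+2N)\rho\le\varepsilon.$$

Then $L=O(\log(NM/\varepsilon))$.

*One distribution per bag.* Let $D$ be the sure event or an event $\{\xi_j=1\}$. For a box $B$, define

$$q(B,D)=\mathbb E_\alpha\,\mu^\alpha(E_\alpha(B)\cap D),$$

with $\mu^\alpha$ as in Lemma 6. By (C2), this number does not depend on the choice of views. For every choice, the lemma gives

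$$0\le q(B,D)-\mathbb E_\alpha\,\mu^\alpha(B\cap D)\le\gamma.\tag{5}$$

Suppose that $B$ is halved into $B_0$ and $B_1$ by the next digit of one variable. Choose views that contain the hash tests of both shapes involved. Then (5) gives

$$|q(B,D)-q(B_0,D)-q(B_1,D)|\le2\gamma.\tag{6}$$

Define a measure $\nu_J$ on $P_J$ as follows. On each atom it equals $\mathbb E_\alpha\,\mu^\alpha$, for some choice of views for the shape of that atom. Let $C$ be a box that prescribes pieces for some variables and leaves the others free. It is divided into atoms by fewer than $R$ halvings, so (5) and (6) give $|\nu_J(C\cap D)-q(C,D)|\le\rho$. In particular, the total mass of $\nu_J$ is within $\rho$ of 1. Its normalization $\bar\nu_J$ therefore satisfies

$$|\bar\nu_J(C\cap D)-q(C,D)|\le2\rho.\tag{7}$$

*Joining the bags.* Take two adjacent bags, and let $C$ prescribe pieces for their shared variables. The hash tests for $C$ are the same in both bags. By (C1), so is $q(C,D)$ for the sure event $D$. By (7), the two distributions of these pieces are within total variation distance $2R\rho$.

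Couple each adjacent pair of distributions so that the pieces agree with probability at least $1-2R\rho$. Sample from the root downwards according to these couplings. Each bag then has distribution $\bar\nu_J$, and the sample is a $\mathcal P$-solution with probability at least $1-4nR\rho$.

*The cost.* Write the cost as $\sum_jc_j\xi_j$ over the bits of $x$ and $y$, with $c_j\ge0$. Let $c^*$ be the least cost of a $\mathcal P$-solution and put $c'_j=\min\{c_j,c^*\}$. Every $\mathcal P$-solution still satisfies $\sum_jc'_j\xi_j\ge c^*$. By (7) with no pieces prescribed, the probability of $\xi_j=1$ in the sample is within $2\rho$ of its value $\bar\xi_j$ in the LP solution. So the LP solution costs

$$\sum_jc_j\bar\xi_j\ \ge\ \sum_jc'_j\bar\xi_j\ \ge\ (1-4nR\rho)c^*-2N\rho c^*\ \ge\ (1-\varepsilon)c^*.\qquad\square$$

### 5.2 Results for the block reformulation

We now prove Proposition 5. The intervals of $\mathcal P$ will be short near certain numbers, called anchors, and long far away from them. We show that a small extra cost then suffices to absorb all differences between the copies.

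Fix $p$, $K$ and $\beta_0$. The tree has $\kappa=1+\log_2n$ levels. Put

$$m_0=\left\lceil\frac{64w^3(4^w+1)\kappa}{\varepsilon}\right\rceil,\qquad m_1=(2w+2)^wm_0,\qquad\eta=\frac{\varepsilon}{32w^2n^3}.$$

For a vector $0\le z\le u$ on $A(J)$, let $c_J(z)$ be $\sum_ap_az_a$ plus the costs of the set-ups tied to arcs with $z_a>0$. This function is nondecreasing and additive over stages. It satisfies $c_J(z\vee z')\le c_J(z)+c_J(z')$, where $\vee$ is the componentwise maximum.

A *$J$-flow* is an integer vector $0\le x'\le u$ on $A(J)$ that satisfies the balance equations at the nodes of $J^\circ$. The *budgets* of a block at depth $d$ are the numbers $\beta_04^{-i}$ for $0\le i\le d$. For a budget $\beta$ and $Z\subseteq\partial J$, let

$$g(J,\beta,Z)=\max\{\mathrm{out}_J(x',Z):x'\text{ is a $J$-flow with }c_J(x')\le(1+\varepsilon)\beta\}.$$

Fix a maximizer and call it a *reference flow* for $(J,\beta)$. If there is no such $J$-flow, put $g(J,\beta,Z)=0$.

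**The partition.** We define *terms* for $(J,\beta)$ recursively.

- A signed sum of numbers $g(J,\beta,Z)$, over distinct sets $Z$, is a term of rank 0. If $J$ is one stage, so is a signed sum of the capacities of distinct arcs of $J$.
- Let $J$ have halves $J_1,J_2$, and let $\theta_i$ be a term for $(J_i,\beta)$ or $(J_i,\beta/4)$. For $Z\subseteq S_J$, the expression $\theta_1+\theta_2-b(Z)$ is a term. Its rank is one plus the ranks of $\theta_1$ and $\theta_2$.

A term of rank $r$ is described by a binary tree with $2r+1$ nodes and $O(1)$ choices at each node. So there are $2^{O(r+1)}$ terms of rank at most $r$ for each $(J,\beta)$. Let the set $\mathcal A$ of *anchors* consist of the values of all terms of rank at most $w^2m_1$, over all blocks and budgets. Since $m_1=O(\varepsilon^{-1}\log n)$, we have $|\mathcal A|\le n^{O(1/\varepsilon)}$.

Classify the $2^\ell$ possible values $\phi$ of an $f$-variable as follows. For every anchor $\theta$, record the sign of $\phi-\theta$ and, if it is nonzero, $\lfloor\log_{1+\eta}|\phi-\theta|\rfloor$. Values with equal records form intervals, and their encodings form $\mathcal P$. There are $O(|\mathcal A|\ell/\eta)\le n^{O(1/\varepsilon)}\ell$ intervals. Two values $\phi,\phi'$ in the same interval satisfy $|\phi-\phi'|\le\eta\operatorname{dist}(\phi,\mathcal A)$.

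**Errors and repairs.** Fix a $\mathcal P$-solution, and let $x$ be its vector of arc flows. From now on, $f_J$ denotes the copy in the bag of $J$, and $f_J+e_J$ the copy in the bag of its parent. The errors $e_J(X)$ are integers, and

$$|e_J(X)|\le\eta\operatorname{dist}(f_J(X),\mathcal A).\tag{8}$$

Induction on (2) gives, for every node set $X$,

$$f_J(X)+b(X\cap J^\circ)=\mathrm{out}_J(x,X)+\sum_{J'\subsetneq J}e_{J'}(X).\tag{9}$$

For $z\ge x$ on $A(J)$, the residual capacity leaving $X$ is

$$\mathrm{res}_J(z,X)=\sum_{a\in A(J)\cap\delta^+(X)}(z_a-x_a)+\sum_{a\in A(J)\cap\delta^-(X)}x_a.$$

A *repair* of $J$ is an integer vector $z$ on $A(J)$ with $x\le z\le u$ and

$$\sum_{J'\subsetneq J}|e_{J'}(X)|\le\mathrm{res}_J(z,X)\qquad\text{for all }X\subseteq V(J).\tag{10}$$

Increasing the entries of a repair preserves (10).

**Lemma 7** *If $z$ is a repair of $J$, then there is a $J$-flow $x'\le z$ with $\mathrm{out}_J(x',Z)=f_J(Z)$ for all $Z\subseteq\partial J$.*

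**Proof** Give each boundary node $v$ the supply $f_J(\{v\})$ and each interior node the supply $b_v$. By (9) and (10), the supply of $X$ is at most

$$\mathrm{out}_J(x,X)+\mathrm{res}_J(z,X)=z(A(J)\cap\delta^+(X)).$$

For $X=V(J)$, the same two relations show that the supply is zero. These are the conditions of Gale (1957) for the existence of a flow with capacities $z$. The flow can be taken integral. □

**Lemma 8** *Let $I$ be a block and $\beta$ one of its budgets. If $c_I(x)\le\beta$, then $I$ has a repair $z$ with $c_I(z)\le(1+\varepsilon)\beta$.*

**Proof** We use induction on the length of $I$. If $I$ is one stage, take $z=x$. Otherwise, we proceed in six steps.

*Step 1: upgrades and links.* Put $\beta(I)=\beta$. Going down the tree, give a half $J'$ of $J$ the budget $\beta(J')=\beta(J)/4$ if $c_{J'}(x)\le\beta(J)/4$, and $\beta(J')=\beta(J)$ otherwise. Then

$$c_{J'}(x)\le\beta(J')\le4c_{J'}(x)+\beta(J)/4.$$

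The sum of the budgets on a level is thus at most $4\beta$ plus half the sum on the previous level. Hence it never exceeds $8\beta$.

By induction, each $J\subsetneq I$ has a repair of cost at most $(1+\varepsilon)\beta(J)$. By Lemma 7, the reference flows for $(J,\beta(J))$ exist, and

$$f_J(Z)\le g(J,\beta(J),Z)\qquad\text{for all }Z\subseteq\partial J.\tag{11}$$

Let the *upgrade* $z^J$ be the componentwise maximum of this repair and the at most $4^w$ reference flows. It is a repair of $J$, and $c_J(z^J)\le2(4^w+1)\beta(J)$.

For an integer $\lambda\ge1$, the *$\lambda$-graph* of $(J,z)$ is a digraph on $V(J)$. It contains $a\in A(J)$ if $z_a-x_a\ge\lambda$, and the reverse of $a$ if $x_a\ge\lambda$.

A *link* of a block $J\subsetneq I$ is an unordered pair of distinct nodes of $\partial J$. Links of different blocks count as different. A link is *active* at $\lambda$ if its ends are strongly connected in the $\lambda$-graph of $(J,z^J)$. A node set *cuts* a link if it contains exactly one end. The *price* of a link of $J$ is $c_J(z^J)$. A block has at most $2w^2$ links, so all prices sum to at most

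$$32w^2(4^w+1)\kappa\beta.\tag{12}$$

*Step 2: if $X$ cuts no link of $J$ that is active at $\lambda$, then $f_J(X)$ is within $4w^2n\lambda$ of a term of rank 0 for $(J,\beta(J))$.*

Call $Y\subseteq V(J)$ closed if no arc of the $\lambda$-graph of $(J,z^J)$ leaves it. For closed $Y$, we have $\mathrm{res}_J(z^J,Y)\le wn\lambda$. Let $Z=Y\cap\partial J$. The reference flow for $Z$ is bounded by $z^J$. With (9) and (10), this gives

$$\begin{aligned}g(J,\beta(J),Z)&\le z^J(A(J)\cap\delta^+(Y))-b(Y\cap J^\circ)\\&=\mathrm{res}_J(z^J,Y)+f_J(Z)-\sum_{J'\subsetneq J}e_{J'}(Y)\ \le\ f_J(Z)+2wn\lambda.\end{aligned}$$

Together with (11), this shows that $f_J(Z)$ is within $2wn\lambda$ of $g(J,\beta(J),Z)$.

Ordering the strong components topologically gives a chain of closed sets whose successive differences are these components. The chain has at most $2w$ distinct nonempty traces $Z$ on $\partial J$. By assumption, $X\cap\partial J$ is a union of traces of strong components. By additivity, $f_J(X)$ is then a signed sum of numbers $f_J(Z)$ over distinct traces in the chain. The claim follows.

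*Step 3: buying upgrades.* Start with

$$z_a=\min\{u_a,\ x_a+\lfloor\varepsilon x_a/2\rfloor\}\qquad(a\in A(I)),\tag{13}$$

which costs at most $(1+\varepsilon/2)\beta$. We increase $z$ in phases $\lambda=U,U-1,\dots,1$.

At any moment, the *classes* are the strong components of the $\lambda$-graph of $(I,z)$. Since $\lambda$ falls and $z$ rises, classes can only merge. The layers met by a class are consecutive. A *range* $\Lambda$ is a nonempty set of consecutive layers of $I$, and a class *spans* $\Lambda$ if it meets each of them. Let $\Gamma(\Lambda)$ be the undirected multigraph on the classes whose edges are the active links with both ends in $\Lambda$.

In each phase, repeat the following for as long as possible. Find a range $\Lambda$ and two distinct classes that span it and are joined by $m_0$ edge-disjoint paths in $\Gamma(\Lambda)$. Among these paths, take one of least total price. For each block $J$ with a link on that path, replace $z$ by $z\vee z^J$ on $A(J)$. The two classes then merge.

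To pay for this, charge each link with both ends in $\Lambda$ a fraction $1/m_0$ of its price. Whenever a link is charged, the number of classes meeting the layer of either end decreases. So a link is charged fewer than $w$ times over all phases. By (12) and the choice of $m_0$, the total charge is at most $\varepsilon\beta/2$. The final $z$ therefore costs at most $(1+\varepsilon)\beta$.

It remains to prove (10). We call the classes at the end of phase $\lambda$ the *$\lambda$-classes*.

*Step 4: for distinct $\lambda$-classes $C$ and $C'$, some union $X_{C,C'}$ of $\lambda$-classes contains $C$, avoids $C'$ and cuts at most $m_1$ active links.*

We show the following by induction on $i=0,\dots,w$. If at least $w-i$ classes span $\Lambda$, then any two distinct classes $C,C'$ are joined by at most $(2w+2)^im_0$ edge-disjoint paths in $\Gamma(\Lambda)$. The claim follows from the case $i=w$, with $\Lambda$ containing all layers of $I$, and Menger's theorem.

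If both classes span $\Lambda$, the bound holds because the phase has ended. If one misses $\Lambda$, there are no paths. So assume, by symmetry, that $C$ meets $\Lambda$ without spanning it. Let $\Lambda'$ consist of the layers of $\Lambda$ that $C$ meets. At least $w-i+1$ classes span $\Lambda'$, so $i\ge1$.

A link with exactly one end in $\Lambda'$ joins the two boundary layers of a block that contains one of the two stages bordering $\Lambda'$. There are at most $2\kappa w^2\le m_0$ such links. Given edge-disjoint simple paths from $C$ to $C'$, discard those that use one of them.

Each remaining path starts with a link inside $\Lambda'$. Its maximal initial segment in $\Gamma(\Lambda')$ ends at a class $C''\ne C$. Either $C''=C'$, or $C''$ has nodes both inside and outside $\Lambda'$. In the latter case it meets the first or last layer of $\Lambda'$. So there are at most $2w+1$ candidates for $C''$. By induction, the number of paths is at most

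$$m_0+(2w+1)(2w+2)^{i-1}m_0\le(2w+2)^im_0.$$

*Step 5: if $X$ is a union of $\lambda$-classes and $J\subsetneq I$, then $|e_J(X)|\le\lambda/(4n)$.*

Let $\Delta$ be the largest value of $|e_J(X)|$ over all such pairs, and take a pair that attains it. Put

$$X'=\bigcup_C\bigcap_{C'}X_{C,C'},$$

where $C$ and $C'$ run over the $\lambda$-classes that meet $\partial J$ and lie inside and outside $X$, respectively. An empty intersection means $V(I)$. Then $X'$ is a union of $\lambda$-classes that agrees with $X$ on $\partial J$. There are at most $w^2$ pairs $(C,C')$, so $X'$ cuts at most $w^2m_1$ active links.

We approximate $f_J(X)=f_J(X')$ by a term, descending from $J$. At a block $J'$ there are three cases.

- If $X'$ cuts no active link of $J'$, stop and use Step 2. The error is at most $4w^2n\lambda$.
- Otherwise, if $J'$ is one stage, stop as well. An arc $a$ that crosses $X'$ joins different classes, so it is not present in both directions in the $\lambda$-graph. By (13), one of $x_a$, $u_a-x_a$ and $\lfloor\varepsilon x_a/2\rfloor$ is less than $\lambda$. Hence $x_a$ is within $2\lambda/\varepsilon$ of 0 or of $u_a$. So $f_{J'}(X')=\mathrm{out}_{J'}(x,X')$ is within $2w\lambda/\varepsilon$ of a signed sum of capacities.
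- Otherwise, continue with the halves $J_1,J_2$ of $J'$. By (2), $f_{J'}(X')$ differs from $f_{J_1}(X')+f_{J_2}(X')-b(X'\cap S_{J'})$ by $e_{J_1}(X')+e_{J_2}(X')$. This is at most $2\Delta$ in absolute value.

Each block in the third case has its own active link cut by $X'$. The resulting term thus has rank at most $w^2m_1$, so its value is an anchor. We stop at most $n$ times and continue fewer than $n$ times. By (8),

$$\Delta\le\eta\left(\frac{4w^2n^2\lambda}{\varepsilon}+2n\Delta\right)\le\frac{\lambda}{8n}+\frac\Delta2,$$

which proves the claim.

*Step 6: the final $z$ is a repair.* Let $X\subseteq V(I)$ and put $\lambda=\mathrm{res}_I(z,X)+1\le U$. No arc of the $\lambda$-graph of $(I,z)$ leaves $X$. The $\lambda$-graph at the end of phase $\lambda$ is a subgraph of this one, so $X$ is a union of $\lambda$-classes. There are fewer than $2n$ blocks, so Step 5 gives

$$\sum_{J\subsetneq I}|e_J(X)|\le\lambda/2<\lambda.$$

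The sum is an integer, so it is at most $\lambda-1=\mathrm{res}_I(z,X)$. □

**Proof of Proposition 5** Take the partition $\mathcal P$ constructed above, and a $\mathcal P$-solution of cost at most $\beta_0$. Let $I$ be the block of all stages. Then $c_I(x)\le\beta_0$, and Lemmas 8 and 7 give an $I$-flow $x'$ with $c_I(x')\le(1+\varepsilon)\beta_0$. Since $\partial I$ is empty, $x'$ satisfies all balance equations. Together with the set-ups that it uses, it is a plan. □

## 6 Conclusion and further research

For every fixed ε > 0, lot-sizing with remanufacturing has a polynomial-size formulation whose LP bound is within a factor 1+ε of the optimum for all nonnegative costs. The same holds for every capacitated single-commodity fixed-charge network of fixed width. For both remanufacturing variants, size polynomial in the input and in 1/ε is impossible.

The exponents in our construction are very large, and we do not propose HSP for computation. It would be useful to know which gap can be reached with a size close to that of the shortest path formulation. There is also room between the lower bound $2^{\Omega(1/\sqrt\varepsilon)}$ and the upper bound $T^{O(1/\varepsilon)}(\log U)^{O(1)}$. In particular, we leave open whether the exponent of $T$ can be made independent of ε for ELSRs and ELSRj.
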